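# ON POINTWISE DIVERGENCE OF REGULARIZED CONTROLS IN A LINEAR-QUADRATIC EXTREMAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**1°. Statement of the problem. Idea of the construction.** Let $H=L_2[0,1]$ and $U=\{u\in H:|u(t)|\le1\}$. Consider the minimization on $U$ of

$$J(u)=\int_0^1 g(t,x(t))\,dt,\qquad \dot x=b(t)u,\quad x(0)=0,\quad x\in\mathbb R^d .$$

Here $b\in C^\infty$, and $g$ is a nonnegative polynomial in $x$ of degree at most two, with $C^\infty$ coefficients. Denote this class of functionals by $\mathcal Q(b)$. Let $U^*$ be the set of minimizers, $u^*_{\min}$ its element of least norm, and $\alpha^*=\|u^*_{\min}\|$. Regularization gives controls that converge to $u^*_{\min}$ in norm. We ask whether they can be made to converge at almost every instant.

Budak, Vignoli and Gaponenko ⁽¹⁾ replaced Tikhonov's penalty ⁽²⁾ by minimization over expanding balls, and obtained strong convergence for arbitrary tolerances tending to zero. Error estimates for the penalty method are known under source and measure conditions ⁽³,⁴⁾. For a different smoothing of the minimal-time problem, which in general converges only weakly, almost everywhere convergence holds for bang-bang controls and can fail for singular ones ⁽⁵⁾. For abstract operators in $L_2$, pointwise divergence is familiar from Menshov's orthogonal series ⁽⁶⁾; see also ⁽⁷⁾. Those examples impose no bound on a state dimension, and such a bound can matter. For instance, orthogonal spline projections, which are least-norm controls for a chain of integrators, converge almost everywhere whenever the mesh size tends to zero ⁽⁸⁾.

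This note proves three results.

- There is a system with $d=9$ on which the algorithm of ⁽¹⁾ and Tikhonov's method can diverge on a set of measure arbitrarily close to 1, even when the optimal control is unique. The same holds for every deterministic method that recovers $u^*_{\min}$ in norm from approximate functionals throughout $\mathcal Q(b)$ (Theorem 1).
- Exact minimizers on balls of radii $\alpha_n\uparrow\alpha^*$ converge almost everywhere if $\sum(\alpha_{n+1}-\alpha_n)\ln^2n<\infty$. The factor $\ln^2n$ is optimal already for $d=9$ (Theorem 2).
- Almost everywhere convergence from approximate functionals is attainable if the limit may be any optimal control within a prescribed distance $\eta>0$ of $u^*_{\min}$ (Theorem 3).

We do not claim that nine is the least possible dimension. The construction uses both the bound on the control and the time dependence of the coefficients.

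The divergence comes from Menshov's travelling logarithmic peak. The main step is to split the inequalities that make successive peaks least-norm elements into local inequalities linked by only three numbers. A fixed finite set of state variables can then enforce them on infinitely many time scales.

**2°. Basic definitions and lemmas.** Put $U_\alpha=\{u\in U:\|u\|\le\alpha\}$ and $f(\alpha)=\min_{U_\alpha}J$. By Lemma 3 of ⁽¹⁾, for $\alpha\le\alpha^*$ this minimum is attained at a single point $u^*_\alpha$, and $\|u^*_\alpha\|=\alpha$. We write $P_C$ for the metric projection onto $C$.

**Lemma 1.** *Let $C\subset H$ be nonempty, closed and convex, and let $a=P_C0$.*

*a) $\|v-a\|^2\le\|v\|^2-\|a\|^2$ for $v\in C$.*

*b) If closed convex sets $C_n$ decrease to $C$, then $P_{C_n}e\to P_Ce$ for every $e\in H$.*

*c) Let $C$ be the zero set of a continuous convex $G\ge0$ on $U$. For every $\delta>0$ there is $\theta>0$ such that $v\in U$, $G(v)\le\theta$ and $\|v\|^2\le\|a\|^2+\theta$ imply $\|v-a\|\le\delta$.*

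*Proof.* These facts are standard. Part a) restates $(a,v-a)\ge0$. In b) we may take $e=0$. The projections are then a Cauchy sequence by a), and their limit has least norm in $C$. In c), any sequence of such $v$ with $\theta\to0$ has $a$ as its only weak limit point, and the bound on the norms makes the convergence strong. ∎

**Lemma 2.** *Let $N\ge2$, $L=1+\ln N$ and $M=2N+2$. Call $i\in\{1,\dots,M\}$ ordinary if $i\ne N+1,M$. Put $h_i=1$ for ordinary $i$, and $h_i=h:=500N/L^2$ otherwise. For $1\le j\le2N$ there exist numbers $\varphi_{ji}\in[-1,1]$ $(1\le i\le M)$ and vectors $p_{ji},z_{ji}\in\mathbb R^3$ $(0\le i\le M)$, with $p_{j0}=p_{jM}=0$, such that:*

*a) $\max_j|\varphi_{ji}|=1$ and $\varphi_{2N,i}=0$ for every ordinary $i$;*

*b) $\sum_ih_i\varphi_{ji}=0$ for every $j$;*

*c) the affine functions*

$$\ell_{ji}(\zeta',\zeta,s)=p_{ji}\cdot(\zeta-z_{ji})-p_{j,i-1}\cdot(\zeta'-z_{j,i-1})-h_i\varphi_{ji}(s-\varphi_{ji})$$

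*satisfy $\ell_{ji}(z_{k,i-1},z_{ki},\varphi_{ki})\le0$ whenever $j\le k$.*

*Proof.* Put $\kappa(s)=L^{-1}\ln^+(N/|s|)$, and for $1\le i\le N$ let

$$\varphi_{ji}=\int_{i-1}^i\kappa(s-j)\,ds .$$

Then $0\le\varphi_{ji}\le\varphi_{ii}=1$ and $\varphi_{2N,i}=0$. Part c) is trivial for $j=k$, so fix $j<k$.

Let $A_j(s)=(s-j)^{1/3}$ be the real cube root, and set

$$\Psi=A_j^2(A_k-A_j)+A_j(A_k^2-A_j^2).$$

This function is absolutely continuous on $[0,N]$. With $\rho=A_k/A_j$ and $\omega=\rho+1/\rho$, direct calculation gives, for $s\ne j,k$,

$$\Psi=-(k-j)\frac{\rho+2}{\rho^2+\rho+1},\qquad 3\Psi'=\omega^2+2\omega-8 .$$

In particular $|\Psi|\le3(k-j)$.

Put $\vartheta=\ln|\rho|$, so that $|\omega|\ge2+\vartheta^2$. Outside $[j,k]$ we have $\rho>0$ and $3\Psi'=(\omega-2)(\omega+4)\ge6\vartheta^2$. On $(j,k)$ we have $\rho<0$ and $3\Psi'+8=|\omega|(|\omega|-2)\ge2\vartheta^2$. Since $|\kappa(s-j)-\kappa(s-k)|\le3|\vartheta|/L$, the Cauchy–Schwarz inequality yields

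$$\tfrac12(\varphi_{ki}-\varphi_{ji})^2\le\frac9{4L^2}\int_{i-1}^i\bigl(3\Psi'+8\cdot\mathbf 1_{(j,k)}\bigr)\,ds .\tag{1}$$

Put $c=27/(4L^2)$, and for $0\le i\le N$ put

$$W_{ki}=\tfrac12\sum_{l=1}^{i}\varphi_{kl}^2-\frac{18\min(i,k)+21k}{L^2},\qquad S_i=W_{ki}-W_{ji}-c\Psi(i).$$

For $1\le i\le N$ define

$$z_{ki}=\bigl(A_k(i),\,A_k(i)^2,\,W_{ki}\bigr),\qquad p_{ji}=\bigl(-cA_j(i)^2,\,-cA_j(i),\,1\bigr),$$

so that $p_{ji}\cdot(z_{ki}-z_{ji})=S_i$. For $i=0$ and $i=N+1$ let both vectors be zero. By (1),

$$S_i-S_{i-1}\le\tfrac12(\varphi_{ki}^2-\varphi_{ji}^2)-\tfrac12(\varphi_{ki}-\varphi_{ji})^2=\varphi_{ji}(\varphi_{ki}-\varphi_{ji}).$$

Also $S_0\le0$, because $21>81/4$. This proves c) for $i\le N$.

Next let $Q_j=\sum_{i\le N}\varphi_{ji}^2$. These $\varphi_{ji}$ depend only on $i-j$, so passing from $Q_j$ to $Q_{j+1}$ adds one term and removes one. Each value of $i-j$ is added at most once and removed at most once. Hence

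$$\sum_j|Q_{j+1}-Q_j|\le2\int_{\mathbb R}\kappa^2=8N/L^2 .$$

The numbers

$$E_j=\tfrac12\sum_{l<j}|Q_{l+1}-Q_l|+60j/L^2$$

therefore increase and are less than $h/4$. Moreover,

$$-S_N\le\tfrac12(Q_j-Q_k)+(18+21+81/4)(k-j)/L^2\le E_k-E_j .$$

Set $\varphi_{j,N+1}=\frac12+2E_j/h\in[\frac12,1]$. Then

$$h\varphi_{j,N+1}(\varphi_{k,N+1}-\varphi_{j,N+1})\ge E_k-E_j\ge-S_N,$$

which is c) for $i=N+1$.

For $i=N+2,\dots,M$ repeat the first $N+1$ columns, with the same $p,z$ and with $-\varphi$ in place of $\varphi$. This preserves a) and c), and gives b). ∎

**3°. Construction of the control system.** Choose integers $N_m\ge2$ such that $L_m=1+\ln N_m$ satisfies $L_1^2>668$ and $L_{m+1}\ge2L_m$. The state is

$$x=(y,\bar y,\xi,\zeta^0,\zeta^1)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^3 .$$

We take $b=(1,\sum_m\beta_m)$, so that $\dot y=u$. The last eight coordinates are called *registers*.

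Start with $F_0=(0,1)$ and $w_0=0$. The $m$-th stage produces:

- a finite union of open intervals $F_m\subset F_{m-1}$;
- a smooth function $\beta_m$ supported in $F_{m-1}\setminus F_m$;
- a step function $w_m\in U$ that vanishes on $F_m$ and equals $w_{m-1}$ outside $F_{m-1}$.

The trajectory $x^m$ of $w_m$ is thus constant on each component of $F_m$ and is unaffected by later stages. Denote its first coordinate by $y^m$.

We describe stage $m$, using Lemma 2 with $N=N_m$. Put

$$K=2+\max|z_{ki}|+\max|\ell_{ji}(z_{k,i-1},z_{ki},\varphi_{ki})| .$$

A small $\tau=\tau_m>0$ is chosen first, and then a small $\sigma=\sigma_m>0$. All constants in $O(\cdot)$ depend only on $N_m$ and $F_{m-1}$.

I. *Division of the intervals.* Divide each component $I$ of $F_{m-1}$ into consecutive intervals

$$\Gamma_0,V_1,\Gamma_1,\dots,V_M,\Gamma_M .$$

The *cells* $V_i$ are open and have lengths $\gamma_Ih_i$, for some $\gamma_I>0$. The *gaps* $\Gamma_i$ of all components together have length $\tau$. Let $F_m$ be the union of the cells with ordinary indices. Within $I$ we measure the state from the constant value of $x^{m-1}$ on $I$, and we measure the registers in units of $\sigma$.

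II. *Operations.* Each gap is divided into finitely many intervals, called *slots*.

To *set* a register with capacity $K'$ means the following. On one slot, the corresponding component of $\beta_m$ is a nonnegative smooth bump with integral $\sigma K'$, and the other components vanish. An admissible control changes the register by at most $K'$, and every such change can be produced by a constant control. The capacity is $2K$ unless stated otherwise.

To *observe* an equation means to assign it to a slot on which $\beta_m=0$. The functional will penalize its violation there.

A *test* of an affine function $\ell(y,\bar y,\zeta^0,\zeta^1)$ occupies four slots:

$$\text{set }\xi;\qquad\text{observe }\xi=0;\qquad\text{set }\xi\text{ with capacity }K;\qquad\text{observe }\xi=K+\ell-\sqrt\tau .$$

If a control in $U$ satisfies both equations, then $\ell\le\sqrt\tau$ on the fourth slot.

III. *Contents of the gaps.* Write $[i]\in\{0,1\}$ for the parity of $i$. The gap $\Gamma_i$ contains the following operations, in order.

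1) Set the three components of $\zeta^{[i]}$.

2) If $i\ge1$, test $\ell_{ji}\bigl(\zeta^{[i-1]},\zeta^{[i]},(y-\bar y)/|V_i|\bigr)$ for $j=1,\dots,2N$. We call $j$ the index of the test.

3) Set $\bar y$, then test $y-\bar y$ and $\bar y-y$. These two tests have index 1.

4) If $i=M$, set all eight registers. End with a slot on which $\beta_m=0$ and which is as long as all the other slots of $I$ together.

Once the slots and the shapes of the bumps are fixed, take $\sigma_m$ so small that

$$\|\beta_m\|_{C^m}\le2^{-m}\min\{1,\sigma_1\tau_1,\dots,\sigma_{m-1}\tau_{m-1}\}.$$

Then $b\in C^\infty$. Moreover, the stages after the $m$-th change a register only inside the cells of stage $m$, and by at most $\tau_m$ in the units of that stage.

IV. *Comparison controls.* For $1\le k\le2N$, let $v_k$ equal $w_{m-1}$ outside $F_{m-1}$, equal $\varphi_{ki}$ on each $V_i$, and vanish on the observation slots. On each remaining slot it is a constant, chosen from left to right as follows.

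- Operation 1) makes $\zeta^{[i]}=z_{ki}$.
- Operation 3) makes $\bar y$ equal to the value of $y$ at the beginning of the gap.
- Every test begins by making $\xi=0$. If its index is at most $k$, its second equation is satisfied as well. Otherwise the control on its third slot is zero.
- Operation 4) returns the registers, and then $y$, to zero.

We check that this is possible for small $\tau$. The capacities $2K$ suffice by the choice of $K$. Within a gap, $y$ varies by at most $\tau$. So in a test of index $j\le k$, the tested function stays within $O(\tau)$ of $\ell_{ji}(z_{k,i-1},z_{ki},\varphi_{ki})\le0$, or of $0$ in operation 3). Consequently $-K\le\ell-\sqrt\tau\le0$, whichever constant $s\in[0,1]$ is used on the third slot. The intermediate value theorem gives an $s$ with $Ks=K+\ell-\sqrt\tau$. Finally, by Lemma 2b) the cells contribute zero to the total change of $y$, so the last slot can restore $y$.

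The trajectory of $v_k$ thus coincides with $x^{m-1}$ outside $F_{m-1}$. Put $w_m=v_{2N}$. This control vanishes on $F_m$, so its definition does not involve later stages. The other $v_k$ are needed only after all of $b$ has been fixed.

V. *Functionals.* To an equation $e(t,x)=0$ on an interval $\Delta$, with $e$ affine, associate the functional

$$\int\chi_\Delta(t)\,e(t,x(t))^2\,dt\in\mathcal Q(b),$$

where $\chi_\Delta\ge0$ is smooth and is positive exactly in the interior of $\Delta$. Let $G_{mj}$ be the sum of these functionals over:

- all equations observed in the tests of stage $m$ and index $j$;
- the equation $y=y^{m-1}(t)$, in the original coordinates, on each interval of constancy of $w_{m-1}$ outside $F_{m-1}$.

Number the pairs $(m,j)$ lexicographically by $\nu=1,2,\dots$, and put

$$C_\nu=\{u\in U:G_1(u)=\dots=G_\nu(u)=0\}.$$

The functionals of stages before $m$ depend only on the trajectory outside $F_{m-1}$. By induction on $m$, therefore, $v_j\in C_\nu$ for $\nu=(m,j)$. Let $a_\nu$ be the least-norm element of $C_\nu$, and put $F=\bigcap F_m$ and $w=\lim w_m$. Thus $w=0$ on $F$.

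**Lemma 3.** *If the $\tau_m$ are sufficiently small, then:*

*a) $\bigcap C_\nu=\{w\}$ and $\operatorname{mes}F\ge1-668L_1^{-2}$;*

*b) whenever $\|c_\nu-a_\nu\|\le2^{-\nu}$ for all $\nu$, we have $\liminf|c_\nu(t)|=0$ and $\limsup|c_\nu(t)|=1$ for almost every $t\in F$;*

*c) $a_\nu\ne0$ and $0<\|w\|^2-\|a_\nu\|^2\le668L_m^{-2}$ for $\nu=(m,j)$.*

*Proof.* a) Take $\tau_m\le L_m^{-2}$. Then $\operatorname{mes}(F_{m-1}\setminus F_m)\le501L_m^{-2}$, and so

$$\operatorname{mes}(F_{m-1}\setminus F)\le668L_m^{-2}.\tag{2}$$

Each $C_\nu$ is closed and contains $w_m$ for large $m$, so it contains $w$. Any control in $\bigcap C_\nu$ has $y=y^m$ outside $F_m$ for every $m\ge1$. The components of $F_m$ have lengths at most $4^{-m}$, so $y$ is prescribed on a dense set. Hence this control is unique.

b) Fix $\nu=(m,j)$. Let $\phi_\nu$ equal $\varphi_{ji}$ on each cell $V_i$ of stage $m$, and zero elsewhere. Take $u\in C_\nu$ and a component $I$ of $F_{m-1}$. Let $\zeta_i$ be the value of $\zeta^{[i]}$ after operation 1) in $\Gamma_i$, and let $s_i$ be the mean of $u$ on $V_i$.

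The tests of operation 3) in $\Gamma_{i-1}$ give $(y-\bar y)/|V_i|=s_i+O(\sqrt\tau)$ during operation 2) in $\Gamma_i$. At that time $\zeta^{[i-1]}=\zeta_{i-1}+O(\tau)$. The test of $\ell_{ji}$ therefore gives

$$\ell_{ji}(\zeta_{i-1},\zeta_i,s_i)\le O(\sqrt\tau).$$

On summing over $i$, the terms containing $p$ cancel. Multiplying by $\gamma_I$ and summing over $I$, we obtain

$$(\phi_\nu,u-\phi_\nu)\ge-O(\sqrt\tau).\tag{3}$$

Both $a_\nu$ and $v_j$ equal $w_{m-1}$ outside $F_{m-1}$, and $w_{m-1}=0$ inside. Since $\|a_\nu\|\le\|v_j\|$, it follows that $\|a_\nu-w_{m-1}\|^2\le\|\phi_\nu\|^2+\tau$. Together with (3), this yields

$$\|a_\nu-w_{m-1}-\phi_\nu\|^2=\|a_\nu-w_{m-1}\|^2-\|\phi_\nu\|^2-2(\phi_\nu,a_\nu-\phi_\nu)\le O(\sqrt\tau).$$

Choose $\tau_m$ so that this bound is less than both $4^{-\nu}$ and $\|\phi_\nu\|^2$ for all $\nu$ of stage $m$. This is possible because $|\phi_\nu|\ge\frac12$ on the non-ordinary cells. Then $a_\nu\neq0$, and $\sum_\nu\int_F|c_\nu-\phi_\nu|^2<\infty$. So $c_\nu-\phi_\nu\to0$ almost everywhere on $F$. By Lemma 2a), at every $t\in F$ the sequence $|\phi_\nu(t)|\le1$ takes both values 0 and 1 during each stage. This proves b).

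c) We have $\|a_\nu\|\ge\|w_{m-1}\|$, so the upper bound follows from (2). If $\|a_\nu\|=\|w\|$, then $a_\mu=w$ for all $\mu\ge\nu$, contrary to b). ∎

**4°. Divergence of the regularized controls.** Fix positive numbers $\varepsilon_n\to0$ and a number $R>1$.

The algorithm of ⁽¹⁾ starts from $\alpha_0=0$, $u_0=0$. At step $n$ it tries the radius $\alpha=\alpha_{n-1}+2^{-k-1}(R-\alpha_{n-1})$, where $k$ counts the consecutive rejections just before this step. A solver returns points of $U_\alpha$ and of $U$ whose values exceed the respective minima by less than $\varepsilon_n$. If the two values differ by more than $2\varepsilon_n$, the radius is accepted: $\alpha_n=\alpha$, and $u_n$ is the returned point of $U_\alpha$. Otherwise the radius and the control are left unchanged.

More generally, by a *method* we mean any sequence of maps $(\tilde J_1,\dots,\tilde J_n)\mapsto u_n\in H$. Data $\tilde J_n\in\mathcal Q(b)$ are *admissible* for $J$ if $\sup_U|\tilde J_n-J|\le\varepsilon_n$ for all $n$. A method is *regularizing* if $\|u_n-u^*_{\min}\|\to0$ for every $J\in\mathcal Q(b)$ and all admissible data. Minimization of $\tilde J_n+\sqrt{\varepsilon_n}\|u\|^2$ on $U$ is an example. The maps may depend on $b$ and need not be continuous or computable. In particular, they may include any smoothing of the output.

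**Theorem 1.** *For every $\delta>0$ there exist $b\in C^\infty([0,1],\mathbb R^9)$, a set $F$ of measure greater than $1-\delta$, and a control $w$ vanishing on $F$, with the following property. Let $R>1$, positive sequences $\varepsilon_n\to0$ and $\lambda_n\to0$, and a regularizing method be given. Then there is $J\in\mathcal Q(b)$ with $U^*=\{w\}$ such that*

$$\liminf_n|u_n(t)|=0,\qquad\limsup_n|u_n(t)|\ge1\qquad\text{for almost every }t\in F$$

*holds for each of the following sequences:*

*1) the exact minimizers $u^*_{r_n}$, for certain radii $r_n\uparrow\alpha^*$;*

*2) the exact minimizers of $J+\lambda_n\|u\|^2$ on $U$;*

*3) the output of the algorithm of ⁽¹⁾, whatever solver is used;*

*4) the output of the given method, for certain admissible data.*

*Proof.* Use the system of 3° with $668L_1^{-2}<\delta$. We choose weights $q_\nu>0$ successively, and put

$$J_\nu=\sum_{\mu\le\nu}q_\mu G_\mu,\qquad J=\sum_{\mu=1}^\infty q_\mu G_\mu .$$

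After $q_\nu$ is fixed, we shall specify a number $\Theta_\nu>0$. Each $q_\mu$ is taken so small that $q_\mu\sup_UG_\mu\le2^{-\mu}\Theta_\nu$ for all $\nu<\mu$, and that the coefficients of $q_\mu G_\mu$ have $C^\mu$ norms at most $2^{-\mu}$. Then $J\in\mathcal Q(b)$, $\min J=0$, $U^*=\{w\}$, and

$$0\le J-J_\nu\le\Theta_\nu\quad\text{on }U.$$

By Lemma 3b), it suffices to arrange that each sequence has a term of index at least $\nu$ within $2^{-\nu}$ of $a_\nu$. Put $r=r_\nu=\|a_\nu\|\in(0,1]$. Take $\theta$ from Lemma 1c), applied to $J_\nu$ and the distance $2^{-\nu}$. Each of the four cases will impose a positive upper bound on $\Theta_\nu$, and we take the least of them.

1) We have $J_\nu(u^*_r)\le J(a_\nu)\le\Theta_\nu$, so $\Theta_\nu\le\theta$ suffices. The radii increase to $\alpha^*$ by Lemma 3c).

2) Choose $n\ge\nu$ with $\lambda_n\le\theta/2$. Comparison with $a_\nu$ gives

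$$J_\nu(u_n)+\lambda_n\|u_n\|^2\le\Theta_\nu+\lambda_nr^2 .$$

So $\Theta_\nu\le\min(\theta/2,\lambda_n\theta)$ suffices.

3) Since $\min J=0$, a trial radius $\alpha$ is accepted if $f(\alpha)\ge3\varepsilon_n$ and rejected if $f(\alpha)\le\varepsilon_n$. The function $f_\nu(\alpha)=\min_{U_\alpha}J_\nu\le f(\alpha)$ is positive for $\alpha<r$ and tends to zero as $\alpha\uparrow r$. Choose $0<r'<r''<r$ with $f_\nu(r')\le\theta/4$.

From some step on we have $3\varepsilon_n\le f_\nu(r'')$. From then on, as long as the current radius is below $r'$, every trial increment of size at most $r''-r'$ is accepted. So the runs of rejections have bounded length. After the first acceptance, each accepted increment is either $(R-\alpha_{n-1})/2$ or half of a rejected increment, and hence is at least $(r''-r')/2$. There is therefore an index $n'\ge\nu$, independent of the solver and of the later weights, with $\alpha_{n'}\ge r'$.

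Require $\Theta_\nu\le\min(\theta/4,\varepsilon_1,\dots,\varepsilon_{n'})$. Since $f(\alpha)\le\Theta_\nu$ for $\alpha\ge r$, we have $\|u_{n'}\|\le\alpha_{n'}<r$. The point $u_{n'}$ was computed at an accepted step, where the tolerance was less than $f(\alpha_{n'})$. Hence

$$J_\nu(u_{n'})\le2f(\alpha_{n'})\le2\bigl(f_\nu(r')+\Theta_\nu\bigr)\le\theta .$$

4) Put $n_0=0$. Suppose the data are fixed for $n\le n_{\nu-1}$, each $\tilde J_n$ being some $J_\mu$ with $\mu<\nu$ and $\Theta_\mu\le\varepsilon_n$. Continue them by $J_\nu,J_\nu,\dots$. These data are admissible for $J_\nu$, whose least-norm minimizer is $a_\nu$. So $\|u_{n_\nu}-a_\nu\|\le2^{-\nu}$ for some $n_\nu>n_{\nu-1}$. Keep the data up to $n_\nu$, and require $\Theta_\nu\le\min_{n\le n_\nu}\varepsilon_n$. The infinite sequence of data obtained in this way is admissible for $J$. ∎

Thus no sequence of penalty parameters, however fast it decreases, guarantees almost everywhere convergence. For the radii used in ⁽¹⁾, a very slow approach to $\alpha^*$ is already enough.

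**Theorem 2.** *a) Let $J$ be any continuous convex functional on a bounded closed convex subset of $L_2[0,1]$ containing zero. If $\alpha_n\uparrow\alpha^*$ and*

$$\sum_n(\alpha_{n+1}-\alpha_n)\ln^2n<\infty,$$

*then $u^*_{\alpha_n}\to u^*_{\min}$ almost everywhere.*

*b) Let $\delta>0$ and $0\le\Lambda_n=o(\ln^2n)$. There exist $b\in C^\infty([0,1],\mathbb R^9)$, a functional $J\in\mathcal Q(b)$ with a unique minimizer on $U$, and radii $\alpha_n\uparrow\alpha^*$ such that*

$$\sum_n(\alpha_{n+1}-\alpha_n)\Lambda_n<\infty,\qquad\alpha^*-\alpha_n=O(\ln^{-2}n),$$

*while $u^*_{\alpha_n}$ diverges on a set of measure greater than $1-\delta$.*

*Proof.* a) We use the Rademacher–Menshov argument ⁽⁶,⁹⁾. The point $u^*_\alpha$ is the least-norm element of $\{J\le f(\alpha)\}$. Writing $u_n=u^*_{\alpha_n}$, we get from Lemma 1a)

$$\|u_l-u_n\|^2\le\alpha_l^2-\alpha_n^2\quad(l\ge n),\qquad\|u^*_{\min}-u_n\|^2\le(\alpha^*)^2-\alpha_n^2 .$$

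Put $B_k=\alpha_{2^{k+1}}^2-\alpha_{2^k}^2$, so that $\sum(k+1)^2B_k<\infty$. For $2^k\le n\le2^{k+1}$, the difference $u_n-u_{2^k}$ is a sum of increments over dyadic blocks of indices, at most one from each of $k+1$ levels. On each level, the squared norms of all the increments sum to at most $B_k$. By the Cauchy–Schwarz inequality,

$$\int_0^1\max_{2^k\le n\le2^{k+1}}|u_n-u_{2^k}|^2\,dt\le(k+1)^2B_k .$$

Also $\sum_k\|u_{2^k}-u^*_{\min}\|^2\le\sum_k(k+1)B_k<\infty$. The two estimates give the assertion.

b) In 3°, choose the $N_m$ so large that also $\max_{n\le4N_m}\Lambda_n\le2^{-m}L_m^2$. Take $\alpha_\nu=\|a_\nu\|$, as in case 1) of Theorem 1. The indices of stage $m$ satisfy $\nu\le4N_m$, and Lemma 3c) gives

$$\alpha^*-\alpha_\nu\le668/(\alpha^*L_m^2).$$

This proves the stated rate. It also shows that stage $m$ contributes at most $668\cdot2^{-m}/\alpha^*$ to the series. ∎

**5°. On a method that converges almost everywhere.** Case 4) of Theorem 1 concerns methods that always select exactly $u^*_{\min}$. We show that an arbitrarily small relaxation of this requirement removes the obstruction. The method uses the play operator of hysteresis theory ⁽¹⁰⁾. The proof follows the idea of Doob's upcrossing argument, combined with the device of choosing each point so that a fixed betting strategy cannot gain ⁽¹¹,¹²⁾.

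Let $U$ now be any nonempty bounded closed convex subset of $L_2[0,1]$. Let $J$ and $\tilde J_n$ be continuous and convex on $U$, with $\sup_U|\tilde J_n-J|\le\varepsilon_n\to0$. The sets

$$D_n=\{u\in U:\ \tilde J_i(u)\le\min_U\tilde J_i+2\varepsilon_i\ \text{ for all }i\le n\}$$

are closed and convex and contain $U^*$. They decrease to $U^*$, because $J\le\min J+4\varepsilon_n$ on $D_n$.

Fix $\eta>0$, and put $\eta_k=2^{-k}\eta$ and $\pi_0^k=0$ for $k\ge1$. Write $\operatorname{med}$ for the median of three numbers. At step $n$, let $u_n$ be any minimizer on $D_n$ of

$$\Omega_n(u)=\int_0^1\!\int_0^{u(t)}\sum_{k\ge1}2^{-k}\operatorname{med}\bigl(s-\eta_k,\ \pi^k_{n-1}(t),\ s+\eta_k\bigr)\,ds\,dt,$$

and then put $\pi_n^k=\operatorname{med}(u_n-\eta_k,\pi^k_{n-1},u_n+\eta_k)$. The inner integrand is nondecreasing and 1-Lipschitz in $s$, and differs from $s$ by at most $\eta$. Hence $\Omega_n$ is convex, continuous and differentiable, and $u_n$ exists.

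**Theorem 3.** *The sequence $u_n$ so constructed converges, both in norm and almost everywhere, to a point $\hat u\in U^*$, which may depend on the data, with $\|\hat u-u^*_{\min}\|\le\eta$.*

*Proof.* The optimality condition for $u_n$ is

$$\Bigl(\sum_k2^{-k}\pi_n^k,\ v-u_n\Bigr)\ge0\qquad(v\in D_n).\tag{4}$$

Fix $k$ and omit it from $\pi$. Where $\pi_i>\pi_{i-1}$ we have $u_i=\pi_i+\eta_k$, and where $\pi_i<\pi_{i-1}$ we have $u_i=\pi_i-\eta_k$. Thus, pointwise,

$$u_i(\pi_i-\pi_{i-1})\ge\tfrac12(\pi_i^2-\pi_{i-1}^2)+\eta_k|\pi_i-\pi_{i-1}| .$$

Summation by parts gives

$$\sum_{i=1}^n\pi_i(u_{i+1}-u_i)=\pi_nu_{n+1}-\sum_{i=1}^nu_i(\pi_i-\pi_{i-1})\le\tfrac12u_{n+1}^2-\eta_k\sum_{i=1}^n|\pi_i-\pi_{i-1}| .$$

Multiply by $2^{-k}$, sum over $k$, and integrate. The left side becomes nonnegative by (4), since $u_{i+1}\in D_i$. Therefore

$$\sum_k2^{-k}\eta_k\int_0^1\sum_{i=1}^\infty|\pi_i^k-\pi_{i-1}^k|\,dt\le\tfrac12\sup_U\|u\|^2 .$$

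So for almost every $t$, all the sequences $\pi_n^k(t)$ converge as $n\to\infty$. Since $|u_n-\pi_n^k|\le\eta_k$ and $\eta_k\to0$, the sequence $u_n(t)$ converges too.

The functions $e_n=\sum_k2^{-k}(\pi_n^k-u_n)$ are bounded by $\eta$ and converge almost everywhere. Hence they converge in $H$ to some $e$ with $\|e\|\le\eta$. Condition (4) says that $u_n=P_{D_n}(-e_n)$. Projections are nonexpansive, so Lemma 1b) gives $u_n\to\hat u=P_{U^*}(-e)$ in norm. Finally,

$$\|\hat u-u^*_{\min}\|=\|P_{U^*}(-e)-P_{U^*}0\|\le\eta .\qquad∎$$
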